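# Tracking Regret Bounds for All Submodular Path-Lengths at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tracking regret in online submodular optimization when the movement of the comparator is measured by an arbitrary submodular function $\rho$ in place of the Hamming distance. For every $\rho$, we show that the minimax regret of submodular minimization is $\tilde\Theta(\min\{T,\sqrt{T(n+\kappa P_\rho)}\})$, where $P_\rho$ is the path-length and $\kappa$ is a combinatorial parameter of $\rho$. This rate is attained in polynomial time given an evaluation oracle for $\rho$. Moreover, $\rho$ need not be known: one algorithm, using $\tilde O(n^3)$ operations per round, has regret $\tilde O(\sqrt{T(n^2+\kappa P_\rho)})$ for all submodular $\rho$ simultaneously. These results follow from a structure theorem: for every $\rho$, the ground set can be ordered so that each set $A$ is a union of $O(\kappa\rho(A)\log^2 n)$ intervals. We also obtain bounds for size-constrained and unconstrained submodular maximization.

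## 1 INTRODUCTION

A function $f\colon 2^{[n]}\to\mathbb R$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq[n]$. In online submodular minimization, a player selects $X_t\subseteq[n]$ in each of $T$ rounds and then pays $f_t(X_t)$ for a submodular function $f_t$. The *tracking regret* against a comparator sequence $\{X_t^*\}_{t=1}^T$ is

$$\sum_{t=1}^T f_t(X_t)-\sum_{t=1}^T f_t(X_t^*).$$

Matsuoka, Ito, and Ohsaka (2021) proved a nearly tight bound of $\tilde O(\sqrt{T(n+P)})$, where $P=\sum_t|X_t^*\triangle X_{t+1}^*|$ is the Hamming path-length.

The Hamming distance charges each changed element separately, although a single event often moves many elements together. The right measure of change depends on the application, and the player may not know it. Two examples illustrate this.

**Example 1: Regions of a Hidden Network** Suppose that the elements are the vertices of a connected graph and that the best action gains or loses whole regions. A natural price for moving a nonempty region is one plus the number of its boundary edges. Consider $S$ changes, each moving $\Theta(n)$ vertices that have $O(1)$ boundary edges. The Hamming bound is $\tilde O(\sqrt{TnS})$. Our algorithm has regret $\tilde O(\sqrt{T(n^2+S)})$ without seeing the graph.

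**Example 2: Related Products in Price Optimization** Discounts tend to become profitable for related products at the same time. If $D_1,\dots,D_n$ are discrete random demands, one may price a change of a nonempty set $A$ by one plus the mutual information between $D_A$ and $D_{[n]\setminus A}$. This price is submodular, but it need not be a graph cut or have any short description.

These examples raise two questions. What is the optimal tracking regret for a given submodular measure of change? Can one algorithm achieve it for all such measures?

### 1.1 Our Contributions

We charge $\rho(A)$ for adding or removing a set $A$, and write $P_\rho$ for the total charge of the comparator. The parameter $\kappa=\kappa(\rho)$ is the largest ratio of the VC dimension of $\{A\mid\rho(A)\le r\}$ to $r$. The Hamming case is $\rho(A)=|A|$, where $\kappa=1$. Table 1 lists the results.

**Table 1:** Regret bounds up to polylogarithmic factors. The last column is from Matsuoka et al. (2021).

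| Problem | Information on $\rho$ | Regret bound | Time per round | Earlier bound (Hamming only) |
|---|---|---|---|---|
| Minimization | None | $\sqrt{T(n^2+\kappa P_\rho)}$ (Theorem 2a) | Polynomial | $\sqrt{T(n+P)}$ |
| Minimization | None | $\sqrt{T(n+\kappa P_\rho)}$ (Theorem 2b) | Exponential | $\sqrt{T(n+P)}$ |
| Minimization | Oracle | $\sqrt{T(n+\kappa P_\rho)}$ (Theorem 2c) | Polynomial | $\sqrt{T(n+P)}$ |
| Size-constrained monotone maximization | An ordering | $\sqrt{T(k+\kappa P_\rho)}$ (Theorem 3) | Polynomial | $\sqrt{kT(k+P)}$ |
| Unconstrained maximization | As in rows 1–3 | As in rows 1–3 (Theorem 4) | As in rows 1–3 | $\sqrt{nT(n+P)}$ |

- We prove that every submodular $\rho$ admits an ordering of $[n]$ in which each set $A$ consists of $O(\kappa\rho(A)\log^2n)$ intervals (Theorem 1). No symmetry, monotonicity, or decomposability is assumed.
- For minimization, we determine the minimax tracking regret for every $\rho$, horizon, and path-length, up to polylogarithmic factors, and attain it in polynomial time (Theorems 2c and 5).
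- We give a polynomial-time algorithm that uses no information on $\rho$ and is nearly minimax optimal for every $\rho$ once $\kappa P_\rho\ge n^2$ (Theorem 2a). No such algorithm exists for subadditive measures, even with unlimited computation (Proposition 1).
- We extend the upper bounds to both maximization problems. In the Hamming case, they improve those of Matsuoka et al. by factors of $\sqrt k$ and $\sqrt n$.

### 1.2 Related Work

Static regret bounds are due to Hazan and Kale (2012) for minimization, and to Streeter and Golovin (2008), Roughgarden and Wang (2018), and Harvey et al. (2020) for maximization. Tracking bounds for a norm fixed in advance appear in Herbster and Warmuth (2001) and Zhang et al. (2018). Another way to exploit structure is to assume that the comparator revisits a few actions (Bousquet and Warmuth, 2002; Assos et al., 2026). Our comparators need not repeat any action.

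The closest work concerns label prediction on a known undirected graph. Herbster et al. (2008) and Cesa-Bianchi et al. (2013) replace the graph by a path obtained from a spanning tree. Herbster and Robinson (2019) use intervals of this path to track changing labelings. A general submodular function has no underlying graph. Theorem 1 shows that a suitable path still exists, and Algorithm 1 competes with the best path without finding it.

Our proof of Theorem 1 adapts the randomized induction of Razborov (1992) for submodular complexity measures and combines it with the reweighting method of Chazelle and Welzl (1989). Chekuri et al. (2026) use a related bound for symmetric submodular functions on the Boolean algebra generated by a few sets.

Algorithm 1 draws on matrix weights for learning an unknown order (Hazan et al., 2012) and on online learning of a preconditioner (Gao et al., 2025). It also uses a second-order correction (Steinhardt and Liang, 2014), dyadic representations of comparators (Zhang et al., 2023), and the constraint reduction of Cutkosky (2020).

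## 2 PROBLEM SETTINGS

Let $n,T\ge2$. In round $t$, the player chooses $X_t\subseteq[n]$ and then receives an evaluation oracle for a submodular function $f_t\colon2^{[n]}\to[0,1]$. The function may depend on earlier rounds, but not on the player's random choices in round $t$. The comparator is any fixed sequence $\{X_t^*\}_{t=1}^T$. We write $\chi(X)$ for the indicator vector of $X$ and set $u_t=\chi(X_t^*)$.

**Online Submodular Minimization** The regret is $R_T=\sum_t f_t(X_t)-\sum_t f_t(X_t^*)$.

**Online Submodular Maximization** The regret is $R_T^\alpha=\alpha\sum_t f_t(X_t^*)-\sum_t f_t(X_t)$. In the size-constrained problem, each $f_t$ is monotone, $|X_t|,|X_t^*|\le k$, and $\alpha=1-1/\mathrm e$. In the unconstrained problem, $\alpha=1/2$.

**Path-Length** A *change cost* is a function $\rho\colon2^{[n]}\to\mathbb R$ with $\rho(\emptyset)=0$ and $\rho(A)>0$ for $A\ne\emptyset$. We define

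$$P_\rho=\sum_{t=2}^T\big(\rho(X_t^*\setminus X_{t-1}^*)+\rho(X_{t-1}^*\setminus X_t^*)\big),\qquad \kappa(\rho)=\max_{r>0}\frac{\mathrm{VC}(\{A\mid\rho(A)\le r\})}{r}.$$

Here $\mathrm{VC}(\mathcal F)$ is the largest size of a set $U$ that is *shattered*, meaning that $\{A\cap U\mid A\in\mathcal F\}=2^U$. The product $\kappa(\rho)P_\rho$ is unchanged by scaling $\rho$. For monotone $\rho$, we have $\kappa\rho(A)\ge|A|$, so improvements over the Hamming path-length come from nonmonotone costs such as those in Examples 1 and 2.

The notation $\tilde O$ hides polylogarithmic factors in $n$ and $T$ that do not depend on $\rho$.

## 3 PRELIMINARIES

### 3.1 Lovász Extension

For a submodular $f$ and $x\in[0,1]^n$, let $\tilde f(x)=\int_0^1f(\{i\mid x_i\ge\theta\})\,d\theta$. This function is convex. The marginal values of $f$ along a maximal chain that sorts $x$ form a subgradient at $x$ (Lovász, 1983).

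**Lemma 1** (Hazan and Kale, 2012)**.** *For a submodular $f\colon2^{[n]}\to[0,1]$, the vector of marginal values along any maximal chain has $\ell_1$-norm at most $4$.*

For a submodular change cost, we extend the definition to all $x\ge0$ by $\tilde\rho(x)=\int_0^\infty\rho(\{i\mid x_i\ge\theta\})\,d\theta$. This function is convex and positively homogeneous, hence subadditive. Considering level sets gives

$$\tilde\rho(x\vee y)+\tilde\rho(x\wedge y)\le\tilde\rho(x)+\tilde\rho(y),\qquad\tilde\rho(x+\mathbf 1)=\tilde\rho(x)+\rho([n]),\tag{1}$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

### 3.2 Algorithms for the Expert Problem

With $m$ experts and losses in $[-1,1]$, the multiplicative weight update (MWU) method has regret at most $2\sqrt{T\ln m}$ (Cesa-Bianchi and Lugosi, 2006).

We use it to tune learning rates. Suppose that an algorithm with parameter $\eta\in(0,1]$ has regret $\tilde O(\eta T+Q/\eta)$, where $Q\ge1$ depends on the comparator. Run one copy for each $\eta\in\Gamma=\{2^{-j}\mid0\le j\le\lceil\log_2T\rceil\}$, and combine the copies by MWU. The resulting regret is $\tilde O(\sqrt{TQ})$. Indeed, if $Q\le T$, some $\eta\in\Gamma$ is within a factor of two of $\sqrt{Q/T}$. Otherwise, the trivial bound $T$ suffices.

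### 3.3 VC Dimension

A family of VC dimension at most $j$ on $N$ points has at most $\sum_{i\le j}\binom Ni\le(N+1)^j$ members (Sauer, 1972). Thus at most $(n+1)^j$ sets satisfy $\lfloor\kappa\rho(A)\rfloor=j$. Also, $\{\emptyset,A\}$ shatters a point whenever $A\neq\emptyset$. Hence

$$\kappa\rho(A)\ge1\quad(A\ne\emptyset),\qquad\sum_{A\ne\emptyset}(2n+2)^{-\kappa\rho(A)}\le\sum_{j\ge1}2^{-j}=1.\tag{2}$$

## 4 ORDERING THEOREM

For a permutation $\sigma$ of $[n]$, a *$\sigma$-interval* is a set $\{\sigma(p),\sigma(p+1),\dots,\sigma(q)\}$. Let $\iota_\sigma(A)$ be the number of maximal $\sigma$-intervals contained in $A$, and write $P_\sigma$ for $P_{\iota_\sigma}$.

**Theorem 1.** *There is $L=O(\log^2n)$ such that every submodular change cost $\rho$ admits a permutation $\sigma$ with*

$$\iota_\sigma(A)\le L\,\kappa(\rho)\,\rho(A)\qquad\text{for all }A\subseteq[n].$$

*In particular, $P_\sigma\le L\kappa(\rho)P_\rho$ for every comparator sequence.*

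Each $\iota_\sigma$ is itself a submodular change cost, with $\kappa(\iota_\sigma)\le2$. Therefore $\inf_\rho\kappa(\rho)P_\rho$ and $\min_\sigma P_\sigma$ agree up to a factor of $O(\log^2n)$.

The proof rests on the following lemma. The *cells* of sets $A_1,\dots,A_s$ are the nonempty classes of elements having the same membership pattern in these sets.

**Lemma 2.** *For a submodular change cost $\rho$ and any $A_1,\dots,A_s\subseteq[n]$, the number of cells contained in $\bigcup_jA_j$ is at most $4\kappa\sum_j\rho(A_j)$.*

Add a dummy element $0$ that belongs to no set. We say that $A$ *separates* two elements if it contains exactly one of them.

**Lemma 3.** *Let $\rho$ be a submodular change cost, let $\mu$ be a distribution on nonempty subsets of $[n]$, and let $U\subseteq\{0\}\cup[n]$ have size $m\ge2$. Put $\lambda_m=10(1+\ln m)/m$. Then some two elements of $U$ are separated by $A\sim\mu$ with probability at most $\lambda_m\kappa\,\mathbb E_\mu[\rho(A)]$.*

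Sections B.1 and B.2 prove these lemmas.

*Proof of Theorem 1.* Give each nonempty set $A$ the weight $(2n+2)^{-\kappa\rho(A)}$. The total weight is at most one by (2). Starting from $U=\{0\}\cup[n]$, perform the following steps for $m=n+1,n,\dots,2$.

1. Multiply the weight of each $A$ by $\exp(-\lambda_m\kappa\rho(A))$, and let $\mu$ be proportional to the new weights.
2. Choose a pair in $U$ by Lemma 3 and join it by an edge. Double the weight of every set separating the pair, and delete one of its two elements from $U$.

Step 1 divides the total weight by $\mathbb E_\mu[\exp(\lambda_m\kappa\rho(A))]\ge1+\lambda_m\kappa\mathbb E_\mu[\rho(A)]$. Step 2 multiplies it by at most $1+\lambda_m\kappa\mathbb E_\mu[\rho(A)]$. The final total weight is therefore at most one.

The chosen edges form a spanning tree on $\{0\}\cup[n]$. If $A$ separates the endpoints of $c(A)$ tree edges, the bound on its final weight gives

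$$c(A)\le L\kappa\rho(A),\qquad L=\frac1{\ln2}\Big(\ln(2n+2)+\sum_{m=2}^{n+1}\lambda_m\Big)=O(\log^2n).$$

Let $0,\sigma(1),\dots,\sigma(n)$ be a depth-first order of the tree. The cycle through this order shortcuts a closed walk that uses each tree edge twice. It therefore enters or leaves $A$ at most $2c(A)$ times. Since $0\notin A$, this number equals $2\iota_\sigma(A)$. □

## 5 PROPOSED ALGORITHMS

### 5.1 Online Submodular Minimization

**Theorem 2.** *The following bounds hold for every comparator sequence and every submodular change cost $\rho$.*

*(a) Algorithm 1, whose only inputs are $n$ and $T$, runs in polynomial time and satisfies*

$$\mathbb E[R_T]=\tilde O\Big(\sqrt{T(n^2+\kappa(\rho)P_\rho)}\Big).$$

*(b) An exponential-time algorithm with the same inputs satisfies $\mathbb E[R_T]=\tilde O(\sqrt{T(n+\kappa(\rho)P_\rho)})$.*

*(c) Given an evaluation oracle for $\rho$, a polynomial-time algorithm satisfies the bound in (b).*

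**Reduction to Online Linear Optimization** In the *linear problem*, the player chooses $x_t\in[0,1]^n$ and then observes $g_t$ with $\|g_t\|_1\le1$. Its regret is $R_T^{\rm lin}=\sum_tg_t^\top(x_t-u_t)$, which is at most $T$.

As in Hazan and Kale (2012), we obtain $X_t$ by thresholding $x_t$ at a uniform point of $[0,1]$, and take $g_t$ to be one quarter of the chain subgradient of $\tilde f_t$ at $x_t$. Lemma 1 gives $\|g_t\|_1\le1$, and convexity gives $\mathbb E[R_T]\le4\,\mathbb E[R_T^{\rm lin}]$.

**Preconditioned Dyadic Descent** Fix $H=2^{\ell-1}$. Pad the horizon to a multiple of $H$ with zero gradients and a constant comparator. Split it into blocks of length $H$, and repeatedly halve each block down to single rounds. Let $\mathcal D$ be the family of all resulting intervals, so that each round lies in $\ell$ of them.

Given a learning rate $\eta$ and matrices $K_t$, define

$$h_t=\sum_{I\in\mathcal D:\,t\in I}\ \sum_{s\in I:\,s<t}v_s,\qquad y_t=-\eta K_th_t,\qquad x_t=(y_t\vee\mathbf 0)\wedge\mathbf 1.\tag{3}$$

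After observing $g_t$, set

$$v_{ti}=\begin{cases}0&\text{if }g_{ti}(y_{ti}-x_{ti})<0,\\ g_{ti}&\text{otherwise.}\end{cases}\tag{4}$$

In the first case, $x_{ti}$ minimizes $g_{ti}x$ over $x\in[0,1]$. In the second, $g_{ti}x_{ti}\le g_{ti}y_{ti}$. Thus $g_{ti}(x_{ti}-u_{ti})\le v_{ti}(y_{ti}-u_{ti})$ in both cases, and

$$R_T^{\rm lin}\le-\eta\sum_tv_t^\top K_th_t-\sum_tv_t^\top u_t.\tag{5}$$

For $K\succeq0$, write $\|y\|_K^2=y^\top Ky$, and put

$$G_I=\sum_{t\in I}v_t,\qquad\mathcal E(K)=\sum_{I\in\mathcal D}\|G_I\|_K^2.$$

**Lemma 4.** *If $K\succeq0$ has unit diagonal, then $\|v_t\|_K\le1$ for all $t$, and*

$$2\sum_tv_t^\top Kh_t\ge\mathcal E(K)-\ell T,\qquad\sum_t\|h_t\|_K^2\le6H\,\mathcal E(K).$$

We next associate a matrix with each permutation $\sigma$. Let $d=\lceil\log_2n\rceil+1$. For each $j=0,\dots,d-1$, split $\sigma(1),\dots,\sigma(n)$ into consecutive blocks of size $2^j$, the last of which may be shorter. Summing over the blocks $J$ of all levels, set

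$$K^\sigma=\frac1d\sum_J\chi(J)\chi(J)^\top.$$

This matrix has unit diagonal and satisfies $K^\sigma\succeq\mathrm{Id}/d$.

**Lemma 5.** *For all $A\subseteq[n]$ and $y\in\mathbb R^n$, we have $(\chi(A)^\top y)^2\le2d^2\iota_\sigma(A)\|y\|_{K^\sigma}^2$. Moreover,*

$$\Big|\sum_tv_t^\top u_t\Big|\le\sqrt{C_\sigma\,\mathcal E(K^\sigma)},\qquad C_\sigma=d^2\big((n+1)\lceil T/H\rceil+2\ell P_\sigma\big).$$

Sections B.3 and B.4 prove these lemmas.

**Learning the Preconditioner** The right-hand side of (5) is linear in $K_t$, so we can learn the preconditioner by matrix weights. Let $\beta=1/(36H)$ and

$$M_t=\frac{v_th_t^\top+h_tv_t^\top}2,\qquad S_t=\sum_{s<t}(\beta M_s-\beta^2M_s^2),\qquad K_t=\frac{n\exp(S_t)}{\operatorname{Tr}\exp(S_t)}.\tag{6}$$

**Lemma 6.** *For every $K\succeq0$ with trace $n$, the matrices in (6) satisfy*

$$\sum_tv_t^\top K_th_t\ge\sum_tv_t^\top Kh_t-\beta\sum_t\operatorname{Tr}(KM_t^2)-\frac{n\ln n}\beta.$$

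The proof is in Section B.5. In Algorithm 1 we assume $T\ge n$, since Theorem 2(a) is trivial otherwise.

**Algorithm 1** Online submodular minimization with an unknown change cost

```
Require: The number T of rounds and the size n of the ground set.
1: Let H be the largest power of two with H ≤ T/n.
2: For each η in Γ, start a copy of (3), (4), (6). Start MWU over the copies.
3: for t = 1, ..., T do
4:    In each copy, compute K_t by (6) and a point of [0,1]^n by (3).
5:    Let x_t be the average of these points under the MWU weights.
6:    Draw θ uniformly from [0,1] and output X_t = {i : x_ti ≥ θ}.
7:    Let g_t be 1/4 of the chain subgradient for f_t at x_t.
8:    Update each copy by (4), using its own point. Its MWU loss is
      the inner product of that point with g_t.
9: end for
```

*Proof of Theorem 2.* Let $\sigma$ be given by Theorem 1.

(a) Consider one copy, and put $K=(\mathrm{Id}+K^\sigma)/2$ and $\mathcal E=\mathcal E(K)$. Since $\mathrm{Id}\preceq2K$,

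$$\operatorname{Tr}(KM_t^2)=\|K^{1/2}M_t\|_F^2\le\tfrac12\big(\|v_t\|_K^2\|h_t\|_2^2+\|h_t\|_K^2\|v_t\|_2^2\big)\le\tfrac32\|h_t\|_K^2.$$

Lemma 4 then gives $\beta\sum_t\operatorname{Tr}(KM_t^2)\le9\beta H\mathcal E=\mathcal E/4$. From Lemmas 4 and 6,

$$\sum_tv_t^\top K_th_t\ge\frac{\mathcal E}4-\frac{\ell T}2-36nH\ln n.$$

We have $nH\le T$ and $\mathcal E(K^\sigma)\le2\mathcal E$. Hence (5) and Lemma 5 yield

$$R_T^{\rm lin}\le\eta T\Big(\frac\ell2+36\ln n\Big)-\frac{\eta\mathcal E}4+\sqrt{2C_\sigma\mathcal E}\le\eta T\Big(\frac\ell2+36\ln n\Big)+\frac{2C_\sigma}\eta.$$

As $\lceil T/H\rceil\le2n$, Theorem 1 gives $C_\sigma=\tilde O(n^2+\kappa P_\rho)$. The tuning in Section 3.2 proves (a).

(b) Let $H$ be the power of two in $[T,2T)$, and use the fixed matrix $K_t=K^\sigma$. Inequality (5) and Lemmas 4 and 5 give

$$R_T^{\rm lin}\le\frac{\eta\ell T}2-\frac{\eta\mathcal E(K^\sigma)}2+\sqrt{C_\sigma\mathcal E(K^\sigma)}\le\frac{\eta\ell T}2+\frac{C_\sigma}{2\eta},$$

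where now $C_\sigma=\tilde O(n+\kappa P_\rho)$. Running MWU over all $n!$ permutations and all $\eta\in\Gamma$ adds $\tilde O(\sqrt{Tn})$.

(c) The algorithm and its analysis for the linear problem are in Section A. □

### 5.2 Online Size-Constrained Monotone Submodular Maximization

Here the player is given a permutation $\sigma$ and maintains a weight for each member of the family $\mathcal J$ of all $\sigma$-intervals.

**Theorem 3.** *For every comparator with $|X_t^*|\le k$, Algorithm 2, tuned as in Section 3.2, satisfies*

$$\mathbb E[R_T^{1-1/\mathrm e}]=\tilde O\Big(\sqrt{T(k+P_\sigma)}\Big).$$

*For the permutation of Theorem 1, this is $\tilde O(\sqrt{T(k+\kappa(\rho)P_\rho)})$.*

Since $\iota_\sigma(A)\le|A|$, any permutation serves for the Hamming path-length. In the tuning step, every copy draws its own set, and MWU selects one of these sets at random.

Let $\varepsilon=1/(n^3T)$, and define

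$$\mathcal Z=\Big\{z\in[\varepsilon,1]^{\mathcal J}\ \Big|\ \sum_J|J|z_J\le k\Big\},\qquad D(w\|z)=\sum_J\Big(w_J\ln\frac{w_J}{z_J}-w_J+z_J\Big).$$

For $0\le j<k$, let $c_j=\frac1k(1-\frac1k)^{k-1-j}$. These are the weights in the usual analysis of the greedy algorithm, and $1-1/\mathrm e\le\sum_jc_j\le1$. For the sets $X_{tj}$ built in Algorithm 2, put

$$\gamma_{tJ}=\sum_{j=0}^{k-1}c_j\big(f_t(X_{tj}\cup J)-f_t(X_{tj})\big)\in[0,1].\tag{7}$$

**Algorithm 2** Size-constrained maximization with learning rate $\eta$

```
Require: T, n, k, a permutation σ, and η in (0,1].
1: Set z_1J = ε for every σ-interval J.
2: for t = 1, ..., T do
3:    Set x_t = Σ_J z_tJ χ(J).
4:    Make k independent draws. Each returns i with probability x_ti/k,
      and nothing with the remaining probability.
5:    Let X_tj be the set returned by the first j draws. Output X_t = X_tk.
6:    Compute γ_t by (7), and set z'_J = z_tJ exp(η γ_tJ).
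7:    Let z_(t+1) minimize D(z || z') over z in Z.
8: end for
```

Let $z_t^*\in\{0,1\}^{\mathcal J}$ indicate the maximal $\sigma$-intervals of $X_t^*$. The next lemma is proved in Section B.6.

**Lemma 7.** *We have $\sum_{t\ge2}\|(z_{t-1}^*-z_t^*)\vee\mathbf 0\|_1\le2P_\sigma$. For each $t$, we have $\mathbb E[\gamma_t^\top z_t]\le1$ and*

$$\mathbb E[(1-1/\mathrm e)f_t(X_t^*)-f_t(X_t)]\le\mathbb E[\gamma_t^\top(z_t^*-z_t)].$$

*Proof of Theorem 3.* The vector $w_t=(1-1/T)z_t^*+\varepsilon\mathbf 1$ lies in $\mathcal Z$, and $\gamma_t^\top(z_t^*-w_t)\le k/T$. The Pythagorean inequality for $D$, together with $\mathrm e^a\le1+a+a^2$ on $[0,1]$, gives

$$\eta\gamma_t^\top(w_t-z_t)\le D(w_t\|z_t)-D(w_t\|z_{t+1})+\eta^2\gamma_t^\top z_t.$$

Put $\theta_t=\ln(z_t/\varepsilon)$ coordinatewise, so that $\theta_1=\mathbf 0$ and $0\le\theta_{tJ}\le\ln(1/\varepsilon)$. The divergence terms sum to

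$$\mathbf 1^\top(z_1-z_{T+1})+w_T^\top\theta_{T+1}+\sum_{t=2}^T(w_{t-1}-w_t)^\top\theta_t\le(k+2P_\sigma)\ln\frac1\varepsilon.$$

By Lemma 7, the expected regret is at most $\eta T+k+(k+2P_\sigma)\ln(n^3T)/\eta$. Tuning $\eta$ completes the proof. □

### 5.3 Online Unconstrained Nonmonotone Submodular Maximization

**Theorem 4.** *Under the same information and time requirements, each of the three bounds in Theorem 2 is achievable for $\mathbb E[R_T^{1/2}]$.*

We use the double greedy method of Buchbinder et al. (2015), with the probabilities chosen by Matsuoka et al. (2021). We replace their $n$ separate learners by one learner for the linear problem, and reweight the feedback so that its $\ell_1$-norm is bounded.

**Algorithm 3** Unconstrained maximization

```
Require: A learner for the linear problem.
1: for t = 1, ..., T do
2:    Get x_t from the learner. Set A_0 = ∅ and B_0 = [n].
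3:    for s = 1, ..., n do
4:       Set q_s = (1 + 2 x_ts)/4.
5:       With probability q_s, set A_s = A_(s-1) ∪ {s} and B_s = B_(s-1).
         Otherwise, set A_s = A_(s-1) and B_s = B_(s-1) \ {s}.
6:    end for
7:    Output X_t = A_n = B_n. For each s, compute
         a_s = f_t(A_(s-1) ∪ {s}) - f_t(A_(s-1)),
         b_s = f_t(B_(s-1) \ {s}) - f_t(B_(s-1)).
8:    Set g_ts = -(1 - q_s) a_s / (12 q_s) for s in X_t, and
      g_ts = q_s b_s / (12 (1 - q_s)) otherwise. Feed g_t to the learner.
9: end for
```

**Lemma 8.** *Algorithm 3 satisfies $\|g_t\|_1\le1$ and $\mathbb E[R_T^{1/2}]\le6\,\mathbb E[R_T^{\rm lin}]$.*

The proof is in Section B.7.

*Proof of Theorem 4.* All three bounds in Theorem 2 are proved for the linear problem. Apply Lemma 8. □

### 5.4 Time Complexity of Our Algorithms

We work with exact real arithmetic and Gaussian sampling, and count $O(n^3)$ operations for a symmetric eigendecomposition. Let EO be the cost of one oracle call.

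Algorithm 1 takes $\tilde O(n^3+n\cdot\mathrm{EO})$ time per round, as does Algorithm 3 with the same learner. The algorithm of Theorem 2(c) is polynomial in $n$, $T$, EO, and the logarithm of the ratio between the largest and smallest positive values of $\rho$.

In each round, Algorithm 2 makes $O(kn^2)$ oracle calls and solves a separable convex problem with one linear constraint. For a general $\rho$, its permutation is computed once, in $2^{O(n)}$ time, by the proof of Theorem 1. The other polynomial-time algorithms never compute this permutation.

## 6 LOWER BOUND

The rate in Theorem 2(b) and (c) is nearly tight for each individual change cost.

**Theorem 5.** *For every change cost $\rho$, every $P\ge0$, and every algorithm, there are submodular functions $f_t\colon2^{[n]}\to[0,1]$ and a comparator with $P_\rho\le P$ such that*

$$\mathbb E[R_T]=\Omega\Big(\min\Big\{T,\sqrt{T(n+\kappa(\rho)P)}\Big\}\Big).$$

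*Proof.* A *test* of element $i$ consists of $\tau$ rounds with $f_t(X)=|\chi(X)_i-b_t|$, where the $b_t$ are independent fair bits. These functions are modular. The player's expected loss in a test is $\tau/2$. A comparator whose $i$-th coordinate equals the majority bit has expected loss $\tau/2-\Omega(\sqrt\tau)$.

We run $N\le T/2$ tests of length $\lfloor T/(2N)\rfloor$ and set $f_t=0$ in the other rounds. If the comparator can match all $N$ majority bits, the expected regret is $\Omega(\sqrt{TN})$. Some fixed choice of the bits then gives the same bound.

If $\kappa P<2n$, test $N=\min\{n,\lfloor T/2\rfloor\}$ distinct elements. A constant comparator matches all majority bits.

Otherwise, choose $r$ and a set $U$ shattered by $\{A\mid\rho(A)\le r\}$ with $|U|=\kappa r$. Since $|U|\le n$, we have $P\ge2r$. Thus $S=\lfloor P/(2r)\rfloor$ satisfies $S|U|\ge\kappa P/4$.

Arrange $N=\min\{S|U|,\lfloor T/2\rfloor\}$ tests in at most $S$ nonempty phases, each testing distinct elements of $U$ and ending with one round of zero loss. This uses at most $T$ rounds. In each phase, the comparator uses a set of cost at most $r$ that matches the majority bits, and it moves to $\emptyset$ in the last round. Its path-length is at most $2rS\le P$. □

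The simultaneous guarantee fails if submodularity is weakened to subadditivity, that is, to $\rho(A\cup B)\le\rho(A)+\rho(B)$.

**Proposition 1.** *Fix an integer $a\ge1$. No algorithm has regret $\tilde O(\sqrt{T(n^a+\kappa(\rho)P_\rho)})$ for all subadditive change costs simultaneously.*

*Proof.* Let $T=n^{a+1}$. Apply Theorem 5 with $P=n^a$ to the cost that equals one on every nonempty set, for which $\kappa=n$. We obtain regret $\Omega(T)$ against a comparator that adds or removes a nonempty set at most $n^a$ times.

Let $\mathcal F$ consist of these sets and all singletons. Let $\rho(A)$ be the least number of members of $\mathcal F$ whose union is $A$. Then $\rho$ is subadditive and $P_\rho\le n^a$. At most $(|\mathcal F|+1)^r$ sets have cost at most $r$, so $\kappa(\rho)=O(\log n)$. The proposed bound would be $\tilde O(T/\sqrt n)$, a contradiction for large $n$. □

## 7 CONCLUSION

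We determined the minimax tracking regret of online submodular minimization for every submodular path-length, up to polylogarithmic factors. Through the ordering theorem, one efficient algorithm attains all these rates simultaneously, with $n^2$ in place of the additive term $n$.

Three questions remain open. We do not know how far this $n^2$ can be reduced in polynomial time without access to $\rho$. For size-constrained maximization with a general $\rho$, we do not know whether exponential preprocessing can be avoided. Finally, our lower bound concerns minimization, and we make no optimality claim for the approximate regrets.

## A ALGORITHM WITH AN ORACLE FOR THE CHANGE COST

We prove Theorem 2(c) by following the perturbed leader (Kalai and Vempala, 2005), with noise arranged on a binary tree as in Dwork et al. (2010). Submodular minimization and convex minimization are done by the ellipsoid method (Grötschel et al., 1988).

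Using $n$ submodular minimizations, rescale $\rho$ so that $\min_{A\ne\emptyset}\rho(A)=1$. Then $1\le\kappa\le n$. Call $\xi\in\mathbb R^n$ *$\Lambda$-good* if $|\xi^\top\chi(A)|\le\Lambda\rho(A)$ for all $A$. Two submodular minimizations either confirm this property or return a violating set.

**Lemma 9.** *A randomized polynomial-time procedure returns a number $\Lambda$ and a matrix $\Sigma$ with $\Sigma\succeq e_ie_i^\top$ for all $i$. With probability at least $1-1/T$, we have $\Lambda=\tilde O(\kappa)$ and*

$$\Pr_{\xi\sim\mathcal N(0,\Sigma)}[\xi\text{ is not }\Lambda\text{-good}]\le T^{-2}.$$

*Proof.* Put $B=2d^2L+2$. For a guess $\hat\kappa$, consider the convex constraints

$$\text{(i) }\ \Sigma\succeq e_ie_i^\top\ \text{ for all }i,\qquad\text{(ii) }\ \chi(A)^\top\Sigma\chi(A)\le B\hat\kappa\rho(A)\ \text{ for all }A.$$

Let $\Sigma^*=(K^\sigma)^{-1}$, with $\sigma$ from Theorem 1. It satisfies (i) because $K^\sigma$ has unit diagonal. Also $\Sigma^*\preceq d\,\mathrm{Id}$, and Lemma 5 gives $\chi(A)^\top\Sigma^*\chi(A)\le2d^2L\kappa\rho(A)$.

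Let $\mathcal B$ be the Frobenius ball of symmetric matrices with center $\Sigma^*+\mathrm{Id}/n$ and radius $1/n$. Its members lie between $\Sigma^*$ and $\Sigma^*+2\,\mathrm{Id}/n$. By (2), they satisfy (i) and (ii) whenever $\hat\kappa\ge\kappa$.

For $\hat\kappa=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, start the ellipsoid method from the ball of radius $(d+2)\sqrt n$ about the origin. Allow enough steps to bring the volume below that of $\mathcal B$. The total number of steps is bounded by a known $N=\mathrm{poly}(n)$. Set

$$m=\lceil T^2\ln(2NT)\rceil,\qquad\delta=\frac1{2NmT},\qquad\Lambda=\hat\kappa\sqrt{2B\ln\frac{4n+4}\delta}.$$

At a center $\Sigma$, make a cut if (i) fails. Otherwise, draw $m$ samples from $\mathcal N(0,\Sigma)$. If all are $\Lambda$-good, return $(\Lambda,\Sigma)$. If not, obtain a violating set $A$. Make a cut if $A$ violates (ii), and move to the next guess if it does not. If all guesses are exhausted, return $(1,\mathrm{Id})$.

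The probability of accepting a pair whose failure probability exceeds $T^{-2}$ is at most $N\mathrm e^{-m/T^2}\le1/(2T)$.

Now consider the first guess with $\hat\kappa\ge\kappa$, so that $\hat\kappa<2\kappa$. For a nonempty $A$ satisfying (ii), the Gaussian tail bound and (2) give

$$\Pr[|\xi^\top\chi(A)|>\Lambda\rho(A)]\le2\Big(\frac{\delta}{4n+4}\Big)^{\hat\kappa\rho(A)}\le\delta(2n+2)^{-\kappa\rho(A)}.$$

These probabilities sum to at most $\delta$ by (2). Hence this guess is abandoned with probability at most $Nm\delta=1/(2T)$. Every cut retains $\mathcal B$, so the step limit cannot be reached. Unless it abandons this guess, the procedure therefore returns at this guess or earlier. □

*Proof of Theorem 2(c).* Condition on the success of Lemma 9, since failure adds at most one to the expected linear regret. Use $\mathcal D$ with $H\in[T,2T)$, so that $|\mathcal D|<4T$.

A *plan* $z$ consists of vectors $z_0,a_1,b_1,\dots,a_T,b_T\in[0,1]^n$ such that $z_t:=z_0+\sum_{s\le t}(a_s-b_s)\in[0,1]^n$ for all $t$. Draw independent vectors $\xi_0\sim\mathcal N(0,\mathrm{Id})$ and $\xi_I\sim\mathcal N(0,\Sigma)$ for $I\in\mathcal D$. Define

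$$\Psi(z)=\xi_0^\top z_0+\sum_{s=1}^T\Big(\sum_{I\ni s}\xi_I^\top(a_s-b_s)+\ell\Lambda\big(\tilde\rho(a_s)+\tilde\rho(b_s)\big)\Big),\qquad F_t(z)=\frac{\Psi(z)}\eta+\sum_{s<t}g_s^\top z_s.$$

Let $z^{(t)}$ minimize the convex function $F_t$ within error $1/T$, using a deterministic routine that depends only on $F_t$. The player's point $x_t$ is the average of $nT$ fresh samples of $z_t^{(t)}$. Its expected Euclidean distance from $\bar x_t=\mathbb E_\xi[z_t^{(t)}]$ is at most $T^{-1/2}$. At a total cost of $\sqrt T$, it thus suffices to analyze $\bar x_t$ for each fixed sequence of gradients.

The set $[t]$ is a disjoint union of at most $\ell$ members of $\mathcal D$. Passing from $F_t$ to $F_{t+1}$ amounts to shifting $\xi_0$ and the noise vectors of these members by $\eta g_t$. Constraint (i) implies $\Sigma\succ0$ and $(\Sigma^{-1})_{ii}\le1$, so $g_t^\top\Sigma^{-1}g_t\le1$. The shift therefore has relative entropy at most $\eta^2(\ell+1)/2$. Since $g_t^\top z_t$ ranges over an interval of length at most one, Pinsker's inequality gives

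$$g_t^\top\big(\bar x_t-\mathbb E_\xi[z_t^{(t+1)}]\big)\le\frac{\eta\sqrt{\ell+1}}2.\tag{8}$$

Let $z^*$ be the plan with $z_0^*=u_1$ in which $a_s$ and $b_s$ indicate the sets added and removed by the comparator. Summing $g_t^\top z_t^{(t+1)}\le\min F_{t+1}-\min F_t+1/T$ yields

$$\sum_tg_t^\top(z_t^{(t+1)}-u_t)\le1+\frac{\Psi(z^*)-\min\Psi}\eta.\tag{9}$$

With probability at least $1-4/T$, every $\xi_I$ is $\Lambda$-good. Integrating over level sets then gives $|\xi_I^\top a|\le\Lambda\tilde\rho(a)$ for all $a\ge0$, and so

$$\Psi(z^*)-\min\Psi\le\|\xi_0\|_1+2\ell\Lambda P_\rho.$$

On the remaining event, the left-hand side of (9) is at most $T$. Together with (8), this shows that

$$\mathbb E[R_T^{\rm lin}]\le\frac{\eta T\sqrt{\ell+1}}2+\frac{n+2\ell\Lambda P_\rho}\eta+\sqrt T+5.$$

Since $\Lambda=\tilde O(\kappa)$, tuning $\eta$ completes the proof. □

## B PROOFS OF THE LEMMAS

### B.1 Proof of Lemma 2

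Let $\psi_j=\sum_{i\le j}\chi(A_i)$. Let $b_j\in\{0,1\}^n$ assign an independent fair bit to each cell of $A_1,\dots,A_j$, and put $\phi_j=\mathbb E[\tilde\rho(\psi_j+b_j)]$. For $j=0$ there is a single cell, so $\phi_0=\rho([n])/2$.

We claim that $\phi_j\le\phi_{j-1}+\rho(A_j)$. Take independent copies $b,b'$ of $b_{j-1}$, and set

$$x=\psi_{j-1}+b+2\chi(A_j),\qquad y=\psi_{j-1}+b'+\mathbf 1.$$

Then $x\ge y$ on $A_j$ and $x\le y$ elsewhere. Consequently,

$$x\vee y=\mathbf 1+\psi_j+c,\qquad x\wedge y=\psi_j+c',$$

where $c$ equals $b$ on $A_j$ and $b'$ elsewhere, and $c'$ makes the opposite choice. Both $c$ and $c'$ are distributed as $b_j$. By (1) and subadditivity,

$$2\phi_j+\rho([n])\le\mathbb E[\tilde\rho(x)+\tilde\rho(y)]\le2\phi_{j-1}+2\rho(A_j)+\rho([n]),$$

which proves the claim.

For $0\le l\le s$, let $Y_l=\{i\mid(\psi_s+b_s)_i\ge l+1\}$. Then $\phi_s=\sum_{l=0}^s\mathbb E[\rho(Y_l)]$. At most one cell has $\psi_s=0$, so $Y_0=[n]$ with probability at least $1/2$. Hence $\mathbb E[\rho(Y_0)]\ge\phi_0$, and

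$$\sum_{l=1}^s\mathbb E[\rho(Y_l)]\le\sum_{j=1}^s\rho(A_j).\tag{10}$$

Fix $l\ge1$, and suppose that $N\ge1$ cells have $\psi_s=l$. Choose one element from each. The trace of $Y_l$ on these elements is uniform over all $2^N$ subsets. Put $r=2\,\mathbb E[\rho(Y_l)]>0$. By Markov's inequality, $\Pr[\rho(Y_l)>r]<1/2$, so sets of cost at most $r$ realize more than $2^{N-1}$ traces. By Sauer's bound, their VC dimension is at least $N/2$. Thus $N\le2\kappa r=4\kappa\,\mathbb E[\rho(Y_l)]$. Sum over $l$ and apply (10). □

### B.2 Proof of Lemma 3

Let $\delta$ be the smallest separation probability of a pair in $U$. We may assume $\delta>0$. Draw $s=\lceil(\ln m)/\delta\rceil\le(1+\ln m)/\delta$ independent sets from $\mu$. The expected number of pairs that none of them separates is at most $\binom m2\mathrm e^{-\delta s}<m/2$. The elements of $U$ therefore have at least $m/2$ distinct membership patterns in expectation.

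By Lemma 2 and (2), the number of patterns is at most $1+4\kappa\sum_j\rho(A_j)\le5\kappa\sum_j\rho(A_j)$. Hence $m/2\le5\kappa s\,\mathbb E_\mu[\rho(A)]$, which gives the bound on $\delta$. □

### B.3 Proof of Lemma 4

The triangle inequality gives $\|v_t\|_K\le\|v_t\|_1\le1$. Expanding each $\|G_I\|_K^2$ gives

$$\mathcal E(K)=\ell\sum_t\|v_t\|_K^2+2\sum_tv_t^\top Kh_t,$$

which proves the first inequality.

Let $\mathcal L(t)$ consist of the left halves of those members of $\mathcal D$ whose right half contains $t$. For each $I\ni t$, the members of $\mathcal L(t)$ contained in $I$ partition $\{s\in I\mid s<t\}$. Therefore

$$h_t=\sum_{I\in\mathcal L(t)}\log_2(H/|I|)\,G_I.$$

The members of $\mathcal L(t)$ have distinct lengths, and $\sum_{j\ge1}j^22^{-j}=6$. By the Cauchy–Schwarz inequality,

$$\|h_t\|_K^2\le6\sum_{I\in\mathcal L(t)}\frac H{|I|}\|G_I\|_K^2.$$

Each $I$ belongs to $\mathcal L(t)$ for at most $|I|$ rounds. Summing over $t$ proves the second inequality. □

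### B.4 Proof of Lemma 5

Define $\mathrm{TV}(w)=\sum_{i=0}^n|w_{\sigma(i+1)}-w_{\sigma(i)}|$, with $w_{\sigma(0)}=w_{\sigma(n+1)}=0$. For disjoint sets $A$ and $B$, we have $\mathrm{TV}(\chi(A)-\chi(B))=2\iota_\sigma(A)+2\iota_\sigma(B)$. In particular,

$$\sum_{t\ge2}\mathrm{TV}(u_t-u_{t-1})=2P_\sigma.\tag{11}$$

Every $\sigma$-interval is a disjoint union of at most $2d$ of the blocks defining $K^\sigma$. Thus each $w\in\{-1,0,1\}^n$ is a signed sum of the indicators of at most $d\,\mathrm{TV}(w)$ disjoint blocks. The Cauchy–Schwarz inequality gives

$$(w^\top y)^2\le d^2\,\mathrm{TV}(w)\,\|y\|_{K^\sigma}^2,\tag{12}$$

which includes the first assertion.

For $I\in\mathcal D$ of length $H$, let $W_I=u_{\min I}$. For any other $I$ with parent $I'$, let $W_I=u_{\min I}-u_{\min I'}$. Then $W_I\in\{-1,0,1\}^n$ and $u_t=\sum_{I\ni t}W_I$.

The intervals of length $H$ contribute at most $(n+1)\lceil T/H\rceil$ to $\sum_I\mathrm{TV}(W_I)$. On any other level, the vectors $W_I$ are sums of increments $u_t-u_{t-1}$ over disjoint sets of rounds. Each such level contributes at most $2P_\sigma$ by (11). Using (12) and the Cauchy–Schwarz inequality, we obtain

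$$\Big|\sum_tv_t^\top u_t\Big|=\Big|\sum_IG_I^\top W_I\Big|\le\sum_Id\sqrt{\mathrm{TV}(W_I)}\,\|G_I\|_{K^\sigma}\le\sqrt{C_\sigma\mathcal E(K^\sigma)}.\qquad\square$$

### B.5 Proof of Lemma 6

Since $\|h_t\|_2\le2H$, the spectral norm of $\beta M_t$ is at most $1/2$. The scalar inequality $\mathrm e^{b-b^2}\le1+b$ for $|b|\le1/2$ gives $\exp(\beta M_t-\beta^2M_t^2)\preceq\mathrm{Id}+\beta M_t$.

The Golden–Thompson inequality states that $\operatorname{Tr}\mathrm e^{A+B}\le\operatorname{Tr}(\mathrm e^A\mathrm e^B)$ for symmetric $A$ and $B$. It yields

$$\operatorname{Tr}\mathrm e^{S_{t+1}}\le\Big(1+\frac\beta nv_t^\top K_th_t\Big)\operatorname{Tr}\mathrm e^{S_t}.$$

Consequently,

$$\frac{\operatorname{Tr}(KS_{T+1})}n\le\lambda_{\max}(S_{T+1})\le\ln\operatorname{Tr}\mathrm e^{S_{T+1}}\le\ln n+\frac\beta n\sum_tv_t^\top K_th_t.$$

Substitute the definition of $S_{T+1}$ and rearrange. □

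### B.6 Proof of Lemma 7

Suppose that a maximal interval of $X_{t-1}^*$ occupies positions $p,\dots,q$. If the terms with indices $p-1,\dots,q$ in $\mathrm{TV}(u_t-u_{t-1})$ all vanish, it is also a maximal interval of $X_t^*$. These index ranges are disjoint for distinct maximal intervals. Hence at most $\mathrm{TV}(u_t-u_{t-1})$ intervals disappear in round $t$, and (11) proves the first assertion.

Write $F_j=f_t(X_{tj})$. Monotonicity and submodularity give

$$(1-1/\mathrm e)f_t(X_t^*)\le\sum_jc_jF_j+\gamma_t^\top z_t^*.\tag{13}$$

The marginal value of an interval is at most the sum of the marginal values of its elements. Since each draw selects $i$ with probability $x_{ti}/k$,

$$\mathbb E[\gamma_t^\top z_t]\le\mathbb E\Big[\sum_jkc_j(F_{j+1}-F_j)\Big]\le\mathbb E\Big[F_k-\sum_jc_jF_j\Big].$$

The last step telescopes, using $kc_{j-1}=(k-1)c_j$, $kc_{k-1}=1$, and $F_0\ge0$. The right-hand side is at most one. Combining this inequality with (13) proves the final assertion. □

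### B.7 Proof of Lemma 8

Fix a round. After repeated sets are removed, $A_0\subseteq\dots\subseteq A_n=B_n\subseteq\dots\subseteq B_0$ is a maximal chain. The marginal value of $s$ on it is $a_s$ if $s\in X_t$ and $-b_s$ otherwise. As $q_s\in[1/4,3/4]$, Lemma 1 gives $\|g_t\|_1\le3\cdot4/12=1$.

Put $\varphi_s(w)=w(1-q_s)a_s+(1-w)q_sb_s$. Let $O_s=(X_t^*\cup A_s)\cap B_s$, so that $O_0=X_t^*$ and $O_n=X_t$. By submodularity, $f_t(O_{s-1})-f_t(O_s)$ is at most $a_s$ when $s\in X_t^*\setminus X_t$, and at most $b_s$ when $s\in X_t\setminus X_t^*$. It is zero otherwise. Hence

$$\mathbb E[f_t(X_t^*)-f_t(X_t)]\le\sum_s\mathbb E[\varphi_s(u_{ts})].\tag{14}$$

Submodularity also gives $a_s+b_s\ge0$. Using $x_{ts}=2q_s-1/2$, we compute

$$\tfrac12\big(q_sa_s+(1-q_s)b_s\big)-\varphi_s(x_{ts})=2\big(q_s-\tfrac12\big)^2(a_s+b_s)\ge0.$$

Moreover, $\sum_s\mathbb E[q_sa_s+(1-q_s)b_s]=\mathbb E[2f_t(X_t)-f_t(\emptyset)-f_t([n])]$. It follows that $\mathbb E[f_t(X_t)]\ge\sum_s\mathbb E[\varphi_s(x_{ts})]$. Together with (14), this yields

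$$\mathbb E[f_t(X_t^*)-2f_t(X_t)]\le\sum_s\mathbb E\big[(q_sb_s-(1-q_s)a_s)(x_{ts}-u_{ts})\big]=12\,\mathbb E[g_t^\top(x_t-u_t)].$$

The equality follows by conditioning on the first $s-1$ decisions. Divide by two and sum over $t$. □
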